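# Near-Best Questions for Entity Resolution with Crowd Errors

Claude

*Autonomous unpublished manuscript*

**Abstract—** Verroios and Garcia-Molina value a question to an error-prone crowd by its expected effect on the Maximum Likelihood (ML) clustering. Their main theorem identifies good questions once an ML clustering is known, but computing one is NP-hard. We remove this hypothesis and compete with the best of all questions. For every ε > 0, a deterministic algorithm running in time $n^{O(1/\varepsilon)}$ times a polynomial returns either a best question, or one as valuable as their theorem would promise for balance $e^{-\varepsilon F}$. Here $F$ is the weight of the answers that an ML clustering contradicts. The guarantee also holds locally, inside any weakly attached part of the dataset. It rests on a max-flow bound for the value of each individual question. Under standard complexity assumptions, the error of this bound is optimal, the exponent $O(1/\varepsilon)$ is optimal, and ε cannot be zero.

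## I. INTRODUCTION

Entity resolution groups the records of a dataset by the real-world entity they describe. When automatic comparisons are inconclusive, a system can pay a person to compare two records. Such answers are expensive and sometimes wrong, so the system has to decide which comparison is worth buying.

Verroios and Garcia-Molina [1] made this decision precise. They assign to the question on records $i,j$ a value $\alpha(ij)$, proportional to the expected posterior probability of the ML clustering after the answer arrives. Let $p$ be the accuracy of a human, and let $\mathcal{ML}(E)$ be the maximum likelihood of the current evidence $E$. Their Theorem 1 considers two clusters of an ML clustering whose merger would multiply the likelihood by a factor $\lambda>(1-p)/p$, called their *balance*. It shows that every question between these clusters satisfies

$$\alpha(ij)\ \ge\ (1+\lambda)\,p\,\mathcal{ML}(E). \tag{1}$$

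This theorem needs an ML clustering. It also sees only one kind of doubt, the merger of two whole clusters, so it can miss the best question entirely. The corollaries in [1] avoid the ML clustering, but the most general one ranges over exponentially many pairs of record sets, and the algorithms DENSE and bDENSE search these pairs heuristically.

Our approach starts from a dichotomy. If little evidence flows between some two records, the question on them is provably valuable. If much evidence flows between every two records, there are few plausible clusterings, and we can list them all. This leads to three results.

- **Evaluating a question (Section III).** We give a polynomial-time lower bound on the value of every question, with an explicit error term. It uses no clustering, is exact on consistent evidence, and extends to batches.
- **Selecting a question (Section IV).** Our main result, THEOREM 2, is an approximation scheme for the best question. In particular, without being given an ML clustering, it achieves (1) with $\min\{\lambda,e^{-\varepsilon F}\}$ in place of $\lambda$, for the largest balance $\lambda$ of any ML clustering.
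- **Matching lower bounds (Section V).** Under standard assumptions, neither the error term nor the order of the exponent can be improved, even if an ML clustering is supplied.

All proofs are in the Appendix.

### A. Running Example

Take three records $a,b,c$ and human accuracy $p=0.8$. A machine has answered YES on $(a,b)$ and on $(b,c)$, each with confidence 0.7, and NO on $(a,c)$ with confidence 0.99. There are two ML clusterings, $\{\{a,b\},\{c\}\}$ and $\{\{a\},\{b,c\}\}$. The question on $(a,b)$ decides between them and is as valuable as a question can be.

The criteria of [1] do not detect this. Both ML clusterings have balance $7/297$, and the largest ρ-ratio (recalled in Section III) is $9/49$. Both numbers are below the required threshold of $1/4$.

## II. PRELIMINARIES

### A. Model

We use the model of [1]. There is a set $R$ of $n\ge2$ records, and all clusterings of $R$ are equally likely a priori. The evidence $E$ is a list of YES and NO answers on pairs of records, possibly several per pair. Answer $a$ is correct with probability $p_a\in(1/2,1)$, independently of the others. A new human answer is correct with probability $p\in(1/2,1)$.

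The *weight* of answer $a$ is $w_a=\ln\frac{p_a}{1-p_a}$, and $w^H=\ln\frac p{1-p}$. In computational statements the weights are given as rational numbers, and $|E|$ is the bit length of the input.

For disjoint $S,T\subseteq R$, let $Y(S,T)$ and $N(S,T)$ be the total weights of the YES and of the NO answers between them. Let $\partial S=Y(S,R\setminus S)$. For $W\subseteq R$, let $E[W]$ consist of the answers with both records in $W$.

### B. Maximum Likelihood Clustering

The *cost* of a clustering $C$ is the total weight of the answers it contradicts. Since

$$P(E\mid C)=e^{-\mathrm{cost}(C)}\prod_a p_a,$$

the ML clusterings are those of minimum cost, and $\mathcal{ML}(E)=\max_C P(E\mid C)$.

The cost of a clustering of a subset $W$ is always measured in $E[W]$. We call its minimum the *conflict* $F(W)$, and write $F=F(R)$. Computing $F$ is weighted correlation clustering. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant factor [2], [3].

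### C. Next Single Question

Let $y_{ij}$ and $n_{ij}$ be the two possible human answers to the question $q_{ij}$. Its value is

$$\alpha(ij)=\mathcal{ML}(E\wedge y_{ij})+\mathcal{ML}(E\wedge n_{ij}).$$

This lies between $\mathcal{ML}(E)$ and $2p\,\mathcal{ML}(E)$. As in [1], a question is *beneficial* if it exceeds the lower limit and *optimal* if it attains the upper one. We call a question *best* if it attains $\alpha^*=\max_{ij}\alpha(ij)$.

## III. THEORETICAL RESULTS

We first express the value of a question through one number, its gap. THEOREM 1 then bounds the gap on both sides by a flow. Three corollaries compare the flow with the criteria of [1], compare it with all monotone bounds, and extend it to batches.

**DEFINITION 1. Gap:** For distinct $i,j\in W$, let $F^{=}_{ij}(W)$ and $F^{\ne}_{ij}(W)$ be the least costs of a clustering of $W$ with $i,j$ together and apart, respectively. The gap is $\Delta_{ij}(W)=|F^{=}_{ij}(W)-F^{\ne}_{ij}(W)|$. We write $\Delta_{ij}=\Delta_{ij}(R)$ and $\Delta^*=\min_{ij}\Delta_{ij}$.

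We use the nonincreasing function

$$g(x)=\max\{1,\ p(1+e^{-x})\}.$$

It decreases strictly on $[0,w^H]$ and equals 1 from there on.

**LEMMA 1.** *For every question, $\alpha(ij)=g(\Delta_{ij})\,\mathcal{ML}(E)$. If $C_1,C_2$ are a cheapest and a second cheapest clustering, then every pair on which they differ has gap $\Delta^*=\mathrm{cost}(C_2)-\mathrm{cost}(C_1)$.*

This elementary identity contains (1), because a merger with balance $\lambda$ shows that $\Delta_{ij}\le\ln(1/\lambda)$. The difficulty is that the gap is a difference of two NP-hard optima. The next lemma shows that it depends little on weakly attached records.

**LEMMA 2.** *If $i,j\in W$, then $|\Delta_{ij}-\Delta_{ij}(W)|\le\partial W$.*

View the answers as edges of a multigraph on $R$. A *YES-chain* is a walk from $i$ to $j$ that uses only YES answers. A *NO-chain* is a walk from $i$ to $j$ in which exactly one step is a NO answer. These are the ways in which transitivity argues for or against a match.

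**DEFINITION 2. Flow:** A packing assigns nonnegative amounts to chains so that each answer $a$ carries a total of at most $w_a$, counting repeated uses. Let $\varphi^+_{ij}$ and $\varphi^-_{ij}$ be the largest total amounts in a packing of YES-chains and in a packing of NO-chains, respectively. The flow of $q_{ij}$ is $\Phi_{ij}=\max\{\varphi^+_{ij},\varphi^-_{ij}\}$.

**THEOREM 1.** *The flow $\Phi_{ij}$ is computable in polynomial time. For every set $W$ containing $i$ and $j$,*

$$\Delta_{ij}\ \le\ \Phi_{ij}\ \le\ \Delta_{ij}+F(W)+2\,\partial W .$$

*In particular, $\Delta_{ij}\le\Phi_{ij}\le\Delta_{ij}+F$ and*

$$\alpha(ij)\ \ge\ g(\Phi_{ij})\,\mathcal{ML}(E),$$

*with equality when $F=0$.*

In the running example, every chain from $a$ to $b$ of a given type passes through one fixed answer of confidence 0.7, and $\Phi_{ab}=\ln(7/3)$. THEOREM 1 therefore certifies that $q_{ab}$ is beneficial, with $\alpha(ab)\ge\frac87\mathcal{ML}(E)$.

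**COROLLARY 1.** *For all disjoint sets $S\ni i$ and $T\ni j$,*

$$\Phi_{ij}\ \le\ \partial(S\cup T)+Y(S,T)+N(S,T)\ \le\ \partial S+\partial T+N(S,T).$$

One flow computation thus does at least as well as all these exponentially many bounds. Corollaries 1 and 2 of [1] are cases in which the right-hand side is zero.

Corollary 3 of [1] asserts (1) for all $i\in S$ and $j\in T$, with a ratio ρ in place of λ. As we read their Definition 4,

$$\ln(1/\rho)=\partial(S\cup T)+\max\{Y(S,T),N(S,T)\}.$$

COROLLARY 1 recovers this when one of the two terms in the maximum vanishes. In general the maximum must be replaced by the sum. To see this, take YES on $(a,b)$ and NO on $(a,c)$ and $(b,c)$, all with confidence 0.7, and let $p=0.8$. The sets $S=\{a\}$ and $T=\{b,c\}$ have $\rho=3/7>1/4$. Yet $e^{-\Delta_{ac}}=9/49$, so $q_{ac}$ is not beneficial.

The corollaries of [1] rely on evidence being scarce. Among all bounds that are monotone in the evidence, the flow is nearly the strongest.

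**COROLLARY 2.** *Let $B_{ij}(E)$ be any function, efficiently computable or not, that is at least $\Delta_{ij}$ on all evidence and never decreases when answers are added. Then $B_{ij}(E)\ge\Phi_{ij}/2$ for all $E$.*

The flow is itself monotone, which lets us account for questions whose answers are still pending. The value of a batch is

$$\alpha(q_1,\dots,q_t)=\sum_A\mathcal{ML}(E\wedge A),$$

where $A$ ranges over the $2^t$ possible lists of answers.

**COROLLARY 3.** *Let $\Phi^{(r)}$ be the flow of $q_r$ after both a YES and a NO of weight $w^H$ have been added on each of $q_1,\dots,q_{r-1}$. Then*

$$\alpha(q_1,\dots,q_t)\ \ge\ \mathcal{ML}(E)\prod_{r=1}^t g(\Phi^{(r)}).$$

## IV. QUESTION SELECTION ALGORITHM

By THEOREM 1, the question of least flow has gap at most $\Delta^*+F$. Section V shows that the error $F$ is unavoidable when a *given* question has to be evaluated. When we may *choose* the question, the error can be reduced to any fraction of $F$.

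**THEOREM 2.** *For every $\varepsilon\in(0,1]$, Algorithm 1 runs in deterministic time $n^{O(1/\varepsilon)}|E|^{O(1)}$. It returns a question $q_{ij}$ and a number $u$ with $\Delta_{ij}\le u\le\min_{kl}\Phi_{kl}$. Moreover, for every $W\subseteq R$ and all distinct $k,l\in W$,*

$$u\ \le\ \max\{\Delta_{kl}+8\,\partial W,\ \ \varepsilon F(W)\}. \tag{2}$$

*In particular, taking $W=R$,*

$$\alpha(ij)\ \ge\ \min\{\alpha^*,\ g(\varepsilon F)\,\mathcal{ML}(E)\}. \tag{3}$$

So the returned question is either a best question or has value at least $(1+e^{-\varepsilon F})\,p\,\mathcal{ML}(E)$. By (1), it has value at least

$$\bigl(1+\min\{\lambda,e^{-\varepsilon F}\}\bigr)\,p\,\mathcal{ML}(E)$$

whenever Theorem 1 of [1] applies with balance λ.

The cheapest clustering that overturns the ML verdict on $q_{ij}$ costs $F+\Delta_{ij}$. THEOREM 2 finds a question that minimizes this cost within a factor $1+\varepsilon$, although $F$ itself is hard to approximate within any constant.

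In a large dataset $F$ is large, and then (2) is the useful form. If a best question lies in a set $W$ with little YES weight leaving it, only the conflict inside $W$ matters. The algorithm does not need to know $W$.

We now describe the algorithm. Let $\theta=\min_{kl}\Phi_{kl}$. If $\theta=0$, we already have an optimal question, so assume $\theta>0$.

**DEFINITION 3. Cores:** Start from the single part $R$. While some part can be divided into two nonempty sets $S,T$ with $Y(S,T)<\theta/8$, divide it. The final parts are the cores.

Cores are found by repeated minimum cut computations. Splitting a core is expensive by construction. Merging cores is expensive too, because every pair of records has flow at least θ while few YES answers join different cores. The next lemma makes this precise.

**LEMMA 3.** *Let $U$ be a union of cores with $\partial U\le\theta$, and let $L\ge1$ be an integer.*

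*(a) In any clustering of $U$ of cost at most $L\theta$, all but at most $20L$ of the cores in $U$ are clusters.*

*(b) There are $n^{O(L)}$ such clusterings, and they can be listed in time $n^{O(L)}|E|^{O(1)}$.*

For (3), it suffices to apply the lemma with $U=R$. Either $\theta\le\varepsilon F$ and the question of least flow is good enough, or the two cheapest clusterings cost $O(\theta/\varepsilon)$ and appear in the list. For (2), the algorithm also builds a substitute $U$ for the unknown set $W$.

Let $h(S)$ be $\partial S$ plus the weight of the NO answers inside $S$. For a union of cores $X$, let $H(X)$ be the sum of $h(P)$ over the cores $P\subseteq X$. Let $w_{\min}$ be the least weight of an answer.

**Algorithm 1** FLOWSELECT

**Input:** evidence $E$ and accuracy ε
**Output:** a question and an upper bound on its gap

1. Compute all flows. Make a question of least flow a candidate, with bound θ. If $\theta=0$, return it.
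2. Compute the cores, and set $K=\lceil1/\varepsilon\rceil$.
3. Run lines 4–6 for every union $Z$ of at most $20K+2$ cores with $|Z|\ge2$, and for every $b\in\{w_{\min}/2,\ w_{\min},\ 2w_{\min},\dots\}$ with $b\le\sum_a w_a$.
4. Find a union of cores $U\supseteq Z$ that minimizes $\partial U+\frac{b}{3K\theta}H(U\setminus Z)$.
5. If $\partial U>\theta$, go to the next iteration. Otherwise list the clusterings of $U$ of cost at most $11K\theta$.
6. If there are at least two, let $C_1,C_2$ be the cheapest two, in order. Make a pair on which they differ a candidate, with bound $\mathrm{cost}(C_2)-\mathrm{cost}(C_1)+\partial U$.
7. Return a candidate of least bound.

Line 1 alone is a polynomial-time selection rule with the guarantees of Section III. The constant in the exponent of the full algorithm is large, and we make no claim about its speed in practice.

## V. LOWER BOUNDS

**THEOREM 3.** *Fix $p\in(1/2,1)$. The following hold even if an ML clustering is part of the input.*

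*(a) Unless P = NP, no polynomial-time algorithm finds a beneficial question on every input that has an optimal question.*

*(b) Under the Exponential Time Hypothesis, no algorithm achieves (3) in time $f(1/\varepsilon)\,|E|^{o(1/\varepsilon)}$ for a computable function $f$.*

*(c) Assume the Unique Games Conjecture and P ≠ NP, and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm, given $E,i,j$, always outputs a number $u$ with $\Delta_{ij}\le u\le\Delta_{ij}+(1-\varepsilon)F$.*

Every question has value at least $\alpha^*/(2p)$. By part (a), no efficient algorithm guarantees a better ratio, so the second term in (3) cannot be dropped. Part (b) shows that the exponent in THEOREM 2 has the right order. Part (c) shows that the coefficient of $F$ in THEOREM 1 is the smallest possible.

## VI. RELATED WORK

The closest work is [1], from which we take the model, the objective, and the idea of looking for places where evidence is scarce. We know of no earlier algorithm with a nontrivial guarantee relative to the best question for this objective.

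Gruenheid et al. [4] also reason with paths that contain no NO answer or exactly one. They score a pair by its best bottleneck path, whereas we pack paths and relate the packing to likelihood. Yalavarthi et al. [5] select questions by a reliability measure on uncertain graphs, and Patron et al. [6] use posterior sampling. References [7] and [8] bound the total number of noisy questions needed to recover a clustering. They do not address the value of the next question under arbitrary prior evidence.

Cycles with exactly one negative edge are a standard source of lower bounds in correlation clustering [2], [9]. The upper bound on $\Phi_{ij}$ in THEOREM 1 is the same weak duality argument. The gap is a difference of min-marginals, which Kohli and Torr [10] compute for energies that graph cuts minimize exactly. Arinik et al. [11] enumerate optimal correlation clusterings and observe that there can be very many.

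LEMMA 3 extends to signed evidence the cut counting of Karger and Stein [12]. It uses the enumeration method of Vazirani and Yannakakis [13], and our cores are the strong components of Benczúr and Karger [14]. The new step is that large flows also limit mergers.

THEOREM 3(a) uses Selman's self-reduction argument [15]. Parts (b) and (c) start from the hardness results of [16] and [17]. They use the familiar device of encoding a choice by the position at which a path is cut.

## VII. CONCLUSION

Good questions can be found without an ML clustering. A flow determines the gap of any given question up to the conflict in the evidence, and a question can be selected whose gap is either the smallest or an arbitrarily small fraction of that conflict. Both guarantees have matching conditional lower bounds. Two problems remain open: making the approximation scheme practical, and selecting a batch that competes with the best batch of the same size.

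## APPENDIX: PROOFS

### A. Lemmas 1 and 2

*Proof of LEMMA 1.* Maximize the likelihood separately over clusterings with $i,j$ together and with $i,j$ apart. The two maxima are, in some order, $M=\mathcal{ML}(E)$ and $m=e^{-\Delta_{ij}}M$. The answer that agrees with the larger one contributes $pM$ to $\alpha(ij)$. The other answer contributes $\max\{(1-p)M,\ pm\}$. The sum is $\max\{M,\ p(M+m)\}$.

For any pair, the two constrained optima are distinct clusterings, and one of them costs $F$. Hence every gap is at least $\mathrm{cost}(C_2)-F$. Equality holds for a pair on which $C_1$ and $C_2$ differ. ∎

*Proof of LEMMA 2.* For $\circ\in\{=,\ne\}$,

$$F^\circ_{ij}(W)+F(R\setminus W)\ \le\ F^\circ_{ij}(R)\ \le\ F^\circ_{ij}(W)+F(R\setminus W)+\partial W.$$

The left inequality follows by restricting a clustering of $R$ to $W$ and to its complement. The right one follows by placing optimal clusterings of the two sets side by side. So $F^=_{ij}-F^{\ne}_{ij}$ changes by at most $\partial W$ between $W$ and $R$. ∎

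### B. Theorem 1 and Its Corollaries

We repeatedly use one observation. If every chain in a packing uses an answer from some set, then the total amount packed is at most the weight of that set.

*Proof of THEOREM 1.*

**Computation.** The number $\varphi^+_{ij}$ is a maximum flow in the graph of YES answers. For $\varphi^-_{ij}$, take two copies of that graph, and for each NO answer on $(x,y)$ add arcs $x_1\to y_2$ and $y_1\to x_2$. NO-chains correspond to walks from $i_1$ to $j_2$. Maximize the flow from $i_1$ to $j_2$, subject to a total load of at most $w_a$ on the edges and arcs derived from each answer $a$. This is a linear program of polynomial size, and by flow decomposition its value is $\varphi^-_{ij}$.

**The inequality $\Delta_{ij}\le\Phi_{ij}$.** Fix an ML clustering. It suffices to reverse its verdict on $i,j$ at an extra cost of at most $\Phi_{ij}$.

Suppose $i,j$ lie in one cluster $A$. By the max-flow min-cut theorem, some set $X$ with $i\in X$ and $j\notin X$ has $\partial X=\varphi^+_{ij}$. Replace $A$ by $A\cap X$ and $A\setminus X$. Only YES answers leaving $X$ become newly contradicted, so the extra cost is at most $\varphi^+_{ij}$.

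Suppose instead that $i\in A$ and $j\in B$ for distinct clusters $A,B$. Build a network on $A\cup B$, with weights as capacities. It contains the YES answers inside $A$ and inside $B$ as undirected edges, and the NO answers between $A$ and $B$ as arcs from $A$ to $B$. Every path from $i$ to $j$ in this network is a NO-chain, so its maximum flow is at most $\varphi^-_{ij}$.

Let $X$ be the side of a minimum cut that contains $i$. Put $S=A\cap X$ and $T=B\setminus X$, so that $i\in S$ and $j\in T$. The capacity of the cut is

$$Y(S,A\setminus S)+Y(T,B\setminus T)+N(S,T)\ \le\ \varphi^-_{ij}.$$

Replace $A$ and $B$ by the nonempty sets among $S\cup T$, $A\setminus S$ and $B\setminus T$. This joins $i$ and $j$, and the newly contradicted answers are exactly those counted on the left.

**The upper bound on $\Phi_{ij}$.** A chain that uses no YES answer leaving $W$ stays inside $W$. For a NO-chain, this is seen by following it from each end up to its NO answer.

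A YES-chain inside $W$ contains an answer contradicted by any given clustering of $W$ that separates $i,j$. A NO-chain inside $W$ contains an answer contradicted by any given clustering of $W$ that joins them. Therefore

$$\varphi^+_{ij}\le\partial W+F^{\ne}_{ij}(W),\qquad \varphi^-_{ij}\le\partial W+F^{=}_{ij}(W).$$

So $\Phi_{ij}\le\partial W+F(W)+\Delta_{ij}(W)$, and LEMMA 2 gives the claim. The statements about α follow from LEMMA 1. ∎

*Proof of COROLLARY 1.* The YES answers that leave $S$ or leave $T$ have total weight $\partial(S\cup T)+Y(S,T)$. A chain that avoids them must be a NO-chain that stays in $S$ before its NO answer and in $T$ after it. Its NO answer then joins $S$ and $T$. ∎

*Proof of COROLLARY 2.* Take $X$ with $i\in X$, $j\notin X$ and $\partial X=\varphi^+_{ij}$. Let $E_1$ consist of all YES answers. Let $E_2$ consist of the YES answers that do not leave $X$ and the NO answers that do. Neither has any conflict, so in each the gap equals the flow.

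In $E_1$ the gap is $\varphi^+_{ij}$. For $E_2$, take a maximum packing of NO-chains in $E$, and discard the chains that use a YES answer leaving $X$. This loses at most $\varphi^+_{ij}$, and the remaining chains lie in $E_2$. So the gap in $E_2$ is at least $\max\{0,\varphi^-_{ij}-\varphi^+_{ij}\}$. The two gaps sum to at least $\Phi_{ij}$, and $B_{ij}(E)$ is at least each of them. ∎

*Proof of COROLLARY 3.* For any list $A$ of answers to $q_1,\dots,q_{t-1}$, the flow of $q_t$ in $E\wedge A$ is at most $\Phi^{(t)}$. By THEOREM 1, the two extensions of $A$ together contribute at least $g(\Phi^{(t)})\,\mathcal{ML}(E\wedge A)$. Sum over $A$ and induct on $t$. ∎

### C. Lemma 3

We use the following bound [12]. If a weighted graph on $m\ge 2$ vertices has minimum cut $c>0$, then for each integer $\ell\ge1$ it has at most $m^{2\ell}$ cuts of weight at most $\ell c$.

Put $\eta=\theta/8$. Fix a clustering $C$ of $U$ with cost at most $L\theta$. A *piece* is a nonempty intersection of a cluster with a core. Each contradicted answer inside $U$ is counted at most twice in the following sum, so

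$$\sum_{D\in C}h(D)\ \le\ 2\,\mathrm{cost}(C)+\partial U\ \le\ 3L\theta. \tag{4}$$

**Few pieces are merged.** Let a cluster $D$ consist of pieces $S_1,\dots,S_m$ with $m\ge2$. In DEFINITION 3, exactly $m-1$ divisions separate records of $D$, since each such division raises the number of parts meeting $D$ by one. Every YES answer between two pieces of $D$ crosses one of these divisions. Hence

$$\sum_r\partial S_r\le 2(m-1)\eta+\partial D.$$

COROLLARY 1 gives $\theta\le\partial S_r+\partial S_{r+1}+N(S_r,S_{r+1})$, with indices modulo $m$. Summing over $r$ counts each NO answer inside $D$ at most twice, so

$$m\theta\ \le\ 4m\eta+2h(D)\ =\ m\theta/2+2h(D).$$

Thus $m\le4h(D)/\theta$. By (4), at most $12L$ pieces lie in clusters with more than one piece.

**Few cores are split.** A core that is split by $C$ contains contradicted YES answers of weight at least η. So at most $8L$ cores are split. An unsplit core that is the only piece of its cluster is itself a cluster. This proves (a).

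**Counting.** For a nonempty proper subset $S$ of a core $P$, define its *level* as $\lceil Y(S,P\setminus S)/\eta\rceil$. Since $Y(S,P\setminus S)\ge\eta$, the level lies between 1 and $2Y(S,P\setminus S)/\eta$. The pieces of the split cores therefore have total level at most $4\,\mathrm{cost}(C)/\eta\le32L$.

Every core with at least two records has minimum YES cut at least η. So the number of sets of level ℓ is at most $2\sum_P|P|^{2\ell}\le n^{3\ell}$. There are at most $2^s\le n^s$ sequences of positive integers with sum $s$. Hence there are at most $n^{4s}$ sequences of sets with total level $s$, and at most $2n^{128L}$ with total level at most $32L$.

One of these sequences lists the pieces of the split cores, and so determines all pieces. The clustering $C$ arises from its pieces by at most $12L$ mergers. Each merger is named by an ordered pair of records, with equal records meaning no merger. This gives at most $n^{24L}$ further choices.

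**Listing.** It remains to generate the sets of level at most $32L$. In each core, assign the records to two sides one at a time. Keep a partial assignment only if it extends to a full assignment with YES weight at most $32L\eta$ between the sides. If one side is still empty, the trivial extension works. Otherwise one minimum cut computation decides this.

Every retained partial assignment leads to a desired set or to one of the two trivial assignments, so the time per set is polynomial. Finally, run through all the choices counted above, and keep those that give a clustering of $U$ of cost at most $L\theta$, removing duplicates. ∎

### D. Theorem 2

**Running time.** There are $n^{O(K)}$ choices of $Z$ and polynomially many choices of $b$. Line 4 is a minimum cut problem in the YES graph. Contract every core, merge $Z$ into a source, and join each other core $P$ to a new sink with capacity $b\,h(P)/(3K\theta)$. Line 5 is LEMMA 3(b) with $L=11K$.

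**Validity of the bounds.** The first candidate has gap at most θ by THEOREM 1. In line 6, $C_1$ and $C_2$ are the two cheapest of all clusterings of $U$. By LEMMA 1 applied to $E[U]$, and by LEMMA 2, the gap of that candidate is at most its bound. Hence $\Delta_{ij}\le u\le\theta$.

**Proof of (2).** Fix $W$ and $k,l\in W$, and put $\beta=\partial W$. Since $u\le\theta$, we may assume

$$\theta>\Delta_{kl}+8\beta\qquad\text{and}\qquad\theta>\varepsilon F(W). \tag{5}$$

Then $\beta<\theta/8$, so $W$ splits no core and is a union of cores. Also $F(W)\le K\theta$.

Let $C$ be a cheapest clustering of $W$. Let $Z$ be the union of the cores containing $k$ or $l$ and the cores in $W$ that are not clusters of $C$. By LEMMA 3(a), line 3 tries this $Z$. The cores in $W\setminus Z$ are clusters of $C$, so (4) gives $H(W\setminus Z)\le3K\theta$.

If $\beta>0$, then $\beta\ge w_{\min}$, and line 3 tries some $b$ with $\beta/2<b\le\beta$. If $\beta=0$, take $b=w_{\min}/2$. Let $U$ be the set found in line 4 for this $Z$ and $b$. Since $W$ is feasible there,

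$$\partial U+\frac{b}{3K\theta}H(U\setminus Z)\ \le\ \beta+b.$$

In both cases we obtain

$$\partial U\le2\beta\qquad\text{and}\qquad H(U\setminus Z)\le9K\theta.$$

For $\beta=0$, the first inequality holds because $\partial U\le b<w_{\min}$ forces $\partial U=0$. In particular, $U$ passes the test in line 5.

Cluster $Z$ as $C$ does, and make every core of $U\setminus Z$ a separate cluster. This shows that

$$F(U)\ \le\ F(W)+H(U\setminus Z)\ \le\ 10K\theta.$$

By LEMMA 2 and (5), $\Delta_{kl}(U)\le\Delta_{kl}+2\beta<\theta$. So the cheapest clusterings of $U$ with $k,l$ together and with $k,l$ apart both cost at most $11K\theta$, and both are listed. Line 6 then creates a candidate with bound at most

$$\Delta_{kl}(U)+\partial U\ \le\ \Delta_{kl}+4\beta.$$

This proves (2). With $W=R$ it gives $\Delta_{ij}\le\max\{\Delta^*,\varepsilon F\}$, and (3) follows from LEMMA 1. ∎

### E. Theorem 3

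*Proof of (a).* Weights are given in a rational unit that is at least $w^H$.

Let ψ be a CNF formula with $r\ge1$ clauses. Form a graph with a vertex for each literal occurrence. Join two occurrences if they lie in the same clause or are complementary. Add $r$ mutually nonadjacent vertices, each adjacent to all occurrences. The added vertices form a maximum independent set, and a second maximum independent set exists exactly when ψ is satisfiable.

Let the graph have $m$ vertices. The records are these vertices and a root. The answers are:

- a YES of weight $m$ between the root and each vertex;
- a NO of weight $m^2+1$ on each edge;
- a NO of weight 1 on each other pair of vertices.

The clustering into singletons costs $m^2$, so no cluster of an ML clustering contains an edge. Its clusters that do not contain the root are singletons, since they contain only NO answers. If $s$ vertices join the root, the cost is $m(m-s)+\binom s2$, which decreases strictly for $0\le s\le m$. So ML clusterings correspond bijectively to maximum independent sets, and one of them is known.

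Given two formulas, place their instances side by side, and add a NO of weight 1 on every pair across them. The ML clusterings are exactly the unions of ML clusterings of the two sides. All gaps are whole numbers of units, so by LEMMA 1 a question is beneficial only if its gap is zero. Such a question lies within the side of a satisfiable formula. If either formula is satisfiable, an optimal question exists.

The supposed algorithm therefore picks a satisfiable formula out of two whenever there is one. Apply it, with its polynomial time limit, to $\psi\wedge x$ and $\psi\wedge\neg x$. Keep the formula picked, or an arbitrary one if neither is picked, and repeat for each variable $x$. The resulting assignment satisfies ψ exactly when ψ is satisfiable. Hence P = NP. ∎

*Proof of (b).* Under the Exponential Time Hypothesis, one cannot decide in time $f(k)m^{o(k)}$, for any computable $f$, whether a graph on vertices $1,\dots,m$ has a $k$-clique [16]. Take such a graph, with $2\le k\le m$. Weights are now given in a rational unit that is at most $w^H$.

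Let $Q$ consist of records $s$, $t$, and $v_{r,a}$ for $1\le r\le k$ and $0\le a\le m$. The *heavy* answers are a NO of weight $k-\frac12$ on $(s,t)$ and the $k$ paths of YES answers

$$s,\ v_{r,0},\ v_{r,1},\ \dots,\ v_{r,m},\ t.$$

The first and last answer of each path have weight 2, and the others have weight 1.

Call a tuple $(r,a,r',b)$, with $r<r'$ and $1\le a,b\le m$, *forbidden* if $a$ and $b$ are equal or nonadjacent. For each forbidden tuple add four *light* answers of weight $\delta=1/(32k^2m^2)$:

- YES on $(v_{r,a-1},v_{r',b})$ and on $(v_{r,a},v_{r',b-1})$;
- NO on $(v_{r,a-1},v_{r',b-1})$ and on $(v_{r,a},v_{r',b})$.

The light answers weigh at most $1/8$ in total.

A *selection* $(a_1,\dots,a_k)$ is the clustering of $Q$ into two clusters that cuts path $r$ only between $v_{r,a_r-1}$ and $v_{r,a_r}$. On the heavy answers, the single cluster $Q$ costs $k-\frac12$ and each selection costs $k$. Every other clustering costs at least $k+\frac12$. Indeed, it either keeps $s,t$ together and cuts some path, or separates them and pays at least 2 on some path.

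In a selection, let $x,x',y,y'\in\{0,1\}$ indicate whether $v_{r,a-1},v_{r,a},v_{r',b-1},v_{r',b}$ lie with $s$. The four light answers of the tuple cost

$$\delta\bigl(2+|x-y'|+|x'-y|-|x-y|-|x'-y'|\bigr)=2\delta+2\delta(x-x')(y-y').$$

The last product is 1 if $a_r=a$ and $a_{r'}=b$, and 0 otherwise. In the single cluster, the same four answers cost $2\delta$.

So a selection costs more than the single cluster by exactly $\frac12$ if it is a clique, and by at least $\frac12+2\delta$ otherwise. Every other clustering of $Q$ costs more than the single cluster by at least $\frac78$.

Add two records $z,z'$, joined by a YES of weight $\frac12+\delta$. Join each of them to each record of $Q$ by a NO of weight 1. The unique ML clustering is $\{Q,\{z,z'\}\}$, with $F<k$ and $\Delta_{zz'}=\frac12+\delta$. If there is a $k$-clique, then $\Delta_{st}=\frac12$. If there is none, every pair other than $(z,z')$ has gap at least $\frac12+2\delta$.

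In both cases $\frac12\le\Delta^*<1$, and $q_{zz'}$ is a best question exactly when there is no $k$-clique, in which case it is the only one. For $\varepsilon=1/(2k)$ we have $\varepsilon F<\Delta^*$, so (3) forces a best question. The instance has size polynomial in $m$, which proves the claim. ∎

*Proof of (c).* Bansal and Khot [17] prove the following under the Unique Games Conjecture. For each fixed $\delta>0$, it is NP-hard to distinguish between two kinds of $m$-vertex graphs:

1. graphs with two disjoint independent sets, each of size at least $(\frac12-\delta)m$;
2. graphs with no independent set of size at least $\delta m$.

Fix $\delta<\varepsilon/8$. For each vertex $v$ and each $c\in\{0,1\}$, introduce Boolean variables $x_{v,c}$ and $y_{v,c}$. Impose the implication $x_{v,c}\Rightarrow y_{v,c}$ with penalty 1. For each ordered pair $(v,v')$ of adjacent vertices, impose $y_{v,c}\Rightarrow x_{v',1-c}$ with penalty $m$.

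The records are the variables and two further records $i,j$. The answers are:

- for each variable $z$, a path $i,z,j$ of YES answers of weight $m$;
- for each implication $z\Rightarrow z'$ with penalty π, a path $i,z',z,j$ of YES answers of weight $\pi/2$;
- for each vertex $v$, a NO of weight 1 on $(x_{v,0},x_{v,1})$.

Different paths use different answers. Let $D\ge4m^2$ be the sum, over all paths, of the weight of one answer of the path.

The single cluster costs $m$. Any other clustering that joins $i,j$ costs at least $2m$. A clustering that separates them cuts every path and costs at least $D$. So the single cluster is an ML clustering, $F=m$, and $\Delta_{ij}=F^{\ne}_{ij}(R)-m$.

Consider a clustering that separates $i,j$. If some variable lies with neither, the cost is at least $D+m$. Otherwise, call the variables that lie with $i$ true. The path of an implication is cut three times if the implication fails, and once otherwise. So the cost equals $D$, plus the penalties of the failed implications, plus the number of vertices with $x_{v,0}=x_{v,1}$.

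In case 1, give the two independent sets colors 0 and 1. For a vertex of color $c$, make $x_{v,c},y_{v,c}$ true and its other two variables false. For each of the at most $2\delta m$ remaining vertices, make both $x$-variables true and both $y$-variables false. All implications of penalty $m$ hold, and each remaining vertex adds 3 to the cost. So $F^{\ne}_{ij}(R)\le D+6\delta m$.

In case 2, a separating clustering of cost below $D+m$ is an assignment that satisfies all implications of penalty $m$. Call $v$ *good* if $x_{v,0}\ne x_{v,1}$ and both its implications of penalty 1 hold. Give a good vertex the color $c$ for which $x_{v,c}$ is true. Then $y_{v,c}$ is true, so each good neighbor has color $1-c$. Hence there are fewer than $2\delta m$ good vertices. Every other vertex adds at least 1 to the cost, so $F^{\ne}_{ij}(R)\ge D+(1-2\delta)m$.

The gaps in the two cases differ by at least $(1-8\delta)m>(1-\varepsilon)F$. An estimate $u$ as in the statement would therefore distinguish them. ∎
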